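# Localizing the Exclusion Restriction for an Instrument with Finitely Many Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exclusion restriction is a family of assumptions, one for each treatment level. For a randomized instrument with $n$ values, and standard Borel treatment and response spaces, we show that any distribution which refutes this family refutes a subfamily with at most $n(1+\ln n)$ members. For a bounded response, the sharp bounds on an average causal effect are the best of the bounds obtained from exclusion at the two levels compared and at that many others. The order $n\log n$ is optimal, even for a binary response. For a response with finitely many values we also give a test and a confidence set whose accuracy does not depend on the treatment space.

## 1 Introduction

Pearl's instrumental inequality [Pearl 1995] examines one treatment level at a time. Richardson and Robins [2010] explained why this is enough when instrument, treatment and response are binary. The exclusion restriction then consists of two assumptions, one for the untreated and one for the treated. They showed that these can be tested separately, and that no distribution refutes both. A rejection therefore points to a specific assumption.

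Separate tests still suffice for a categorical treatment if instrument and response are binary [Bhadane, Mooij, Boeken, and Zoeter 2025]. They do not suffice for a three-valued instrument [Bonet 2001]. Later work has produced further inequalities and sharp characterizations [Kédagni and Mourifié 2020; Song, Guo, Chan, and Richardson 2024; Boushehrian, Badri, Akbari, and Kiyavash 2026]. The general categorical characterization of Song *et al.* involves the counterfactuals at all treatment levels jointly, and its size is exponential in their number. Even a contrast between two treatments can have sharp bounds that involve a third; see their §1.3. This leaves open how much of the exclusion restriction a single conclusion can depend on.

In this paper we answer that question, up to a constant factor, for a randomized instrument with $n$ values. First, we show that exclusion need only be imposed at $n(1+\ln n)$ levels at a time, however large the treatment space. This holds for testing the model. It also holds for identified sets and for sharp bounds on effects with a bounded response, in addition to the levels being compared. For $n=2$ the number we obtain is one, which recovers separate testability.

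Second, we show that the order $n\log n$ cannot be reduced. We construct distributions with a binary response for which the full model point identifies a counterfactual mean, while exclusion at any $o(n\log n)$ levels gives bounds tending to $[0,1]$.

We also show that dropping exclusion at $n-1$ levels always suffices to rescue a refuted model. Finally, for a response with finitely many values, we obtain finite-sample inference whose accuracy is free of the number of treatment levels.

## 2 Background

We consider three variables:

$Z$ is the instrument. Its values $z\in[n]=\{1,\dots,n\}$, $n\ge 2$, are called *arms*;

$X$ is the treatment. Its values, in a standard Borel space $\mathcal X$, are called *levels*;

$Y$ is the response, with values in a compact metric space $\mathcal Y$.

Every standard Borel space is Borel isomorphic to a compact metric space. Hence those of our statements that do not mention a topology hold for any standard Borel response.

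Let $P_z$ be the distribution of $(X,Y)$ given $Z=z$, and let $P=(P_1,\dots,P_n)$. We assume consistency, and that $Z$ is independent of the whole collection of counterfactuals $X_z$ and $Y_{x,z}$. *Exclusion at level $x$* is the assumption that, for each patient,

$$Y_{x,1}=Y_{x,2}=\cdots=Y_{x,n}. \tag{1}$$

The common value is written $Y_x$. The instrumental variable (IV) model assumes (1) at every level.

### 2.1 Types

Fix a finite set $R\subset\mathcal X$ of levels whose effects are of interest, and at which (1) is always assumed. For testing we take $R=\emptyset$. A *type* is a list

$$\omega=\big\langle (x_1,y_1),\dots,(x_n,y_n),\ (r_x)_{x\in R}\big\rangle,\qquad y_z=r_{x_z}\ \text{ whenever } x_z\in R. \tag{2}$$

Here $(x_z,y_z)$, the *entry* of arm $z$, is the treatment and response that the patient would have in that arm, and $r_x$ is the value of $Y_x$. For a Borel set $J\subset\mathcal X$, let $\Omega_J$ be the set of types such that

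$$x_z=x_{z'}\in J\quad\Longrightarrow\quad y_z=y_{z'}. \tag{3}$$

Exclusion on $J$ implies (3). Conversely, a type in $\Omega_J$ extends to a full set of counterfactuals obeying (1) on $R\cup J$. At a level in $J$ that some arm uses, take the common response of those arms, and give all counterfactuals that remain undetermined a fixed value.

We therefore call $P$ *compatible with $J$* if some distribution on $\Omega_J$ gives the entry of arm $z$ the law $P_z$, for every $z$. Otherwise $P$ *refutes* $J$. The IV model is the case $J=\mathcal X$.

Write $\bar x=x$ for $x\in R$, and $\bar x=*$ otherwise. The *summary* of a type is

$$W(\omega)=\big\langle (r_x)_{x\in R},\ \bar x_1,\dots,\bar x_n\big\rangle\in\mathcal W\equiv\mathcal Y^R\times(R\cup\{*\})^n .$$

It records the response type and the compliance type as far as they concern $R$. Let $\mathcal I_J(P)$ be the set of laws of $W$ under distributions on $\Omega_J$ with margins $P$. This is the identified set when exclusion is assumed on $R\cup J$.

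### 2.2 Unions of sets with few private elements

The number that appears in our results is

$$h(n)\equiv n-1+\sum_{i=2}^{n-1}\lfloor n/i\rfloor\ \le\ n(1+\ln n).$$

Thus $h(2)=1$, $h(3)=3$ and $h(4)=6$. It comes from a counting argument, which we take from the study of Pareto optimal house allocations by Asinowski, Keszegh, and Miltzow [2016].

Given sets $S_1,\dots,S_n$ and $I\subset[n]$, call an element *private for $I$* if it lies in exactly one of the sets $S_z$, $z\in I$.

**Lemma 1** *Suppose that each $S_z$ has at most $n-1$ elements, that no element is private for $[n]$, and that at most $n$ elements are private for any $I$. Then $|S_1\cup\dots\cup S_n|\le h(n)$.*

*Proof:* Start from $I=[n]$ and delete indices one at a time. The first deletion leaves the union unchanged. When $|I|=i$ with $2\le i\le n-1$, some $S_z$, $z\in I$, contains at most $\lfloor n/i\rfloor$ private elements. Deleting that index removes only these elements from the union. The last remaining set has at most $n-1$ elements. □

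## 3 Localization of compatible distributions of type

For a distribution $\pi$ over types, let $\Phi(\pi)$ be the list consisting of the laws of the $n$ entries and the law of $W$.

**Theorem 2** *Let $\mathcal X$ be finite, and let $\mathcal C$ be any convex set of such lists. Suppose that for every $J$ with $|J|\le h(n)$ there is a distribution $\pi_J$ on $\Omega_J$ with $\Phi(\pi_J)\in\mathcal C$. Then there is a distribution $\pi$ on $\Omega_{\mathcal X}$ with $\Phi(\pi)\in\mathcal C$.*

The distributions $\pi_J$ are not required to agree with one another in any other way. The analysis has three steps:

1. We show that the maximum of an additive score over $\Omega_{\mathcal X}$ is enforced by exclusion at no more than $h(n)$ levels.

2. We deduce Theorem 2 by separating convex sets.

3. We remove the assumption that $\mathcal X$ is finite.

### 3.1 Maximizing a score over types

**Lemma 3** *Let $\mathcal X$ be finite, let $g$ and $w_1,\dots,w_n$ be continuous real functions, and put*

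$$F(\omega)=g(W(\omega))+\sum_{z=1}^n w_z(x_z,y_z).$$

*There is a set $J\subset\mathcal X\setminus R$ with $|J|\le h(n)$ such that $\max_{\Omega_J}F=\max_{\Omega_{\mathcal X}}F$.*

*Proof:* Let $m=\max_{\Omega_{\mathcal X}}F$. We enlarge the set of types by allowing arms to be *parked*. A parked arm $z$ has no level and no response. It has $\bar x_z=*$, and contributes a constant $c_z$ to $F$ in place of $w_z$. Let $\Omega^*$ be the compact set of enlarged types whose unparked arms satisfy (2), and satisfy (3) at every level.

*Choice of the constants.* Begin with every $c_z$ so negative that $\max_{\Omega^*}F=m$. For $z=1,\dots,n$ in turn, increase $c_z$ by

$$m-\max\{F(\omega)\mid \omega\in\Omega^*,\ z\text{ is parked in }\omega\}\ \ge 0 .$$

After this step the maximum over $\Omega^*$ is still $m$, and it is attained by a type in which $z$ is parked. Later steps lower no score, so this remains true at the end, for every $z$.

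*Choice of $J$.* Give the levels distinct positive ranks, and give parking rank $0$. Among the maximizers in which $z$ is parked, let $\omega^z$ be one that minimizes the sum of the ranks of its $n$ entries. Let $S_z$ be the set of levels outside $R$ that are used in $\omega^z$, and let $J=\bigcup_z S_z$.

Consider an arm that is not at a level of $R$ in $\omega^z$. We may park it, or move it to any $(x,y)$ with $x\notin R\cup S_z$. Either move keeps the type in $\Omega^*$ and leaves $W$ unchanged. Moving the parked arm $z$ cannot raise the score above $m$, so

$$w_z(x,y)\le c_z\qquad\text{for all } x\notin R\cup S_z \text{ and all } y. \tag{4}$$

Now take $\omega\in\Omega_J$, and park every arm whose level is outside $R\cup J$. The result lies in $\Omega^*$ and has the same summary. By (4) its score is at least $F(\omega)$. Hence $F(\omega)\le m$. Since $\Omega_{\mathcal X}\subset\Omega_J$, the two maxima are equal.

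*Size of $J$.* We check the three hypotheses of Lemma 1.

First, $|S_z|\le n-1$, because $z$ is parked in $\omega^z$.

Second, let $x\in S_z$, so that some arm $t\ne z$ has an entry $(x,y)$ in $\omega^z$. If $w_t(x,y)\le c_t$, then parking $t$ would give a maximizer with $z$ parked and a smaller rank sum. Thus $w_t(x,y)>c_t$, and (4) for arm $t$ gives $x\in S_t$. So no level is private for $[n]$.

Third, fix $I\subset[n]$. If $x$ is private for $I$, with $x\in S_z$ and $z\in I$, charge $x$ to an arm that uses it in $\omega^z$. We claim that no arm is charged twice.

Suppose that arm $t$ is charged for $x$ through $\omega^z$, and for $x'\ne x$ through $\omega^{z'}$. An arm has only one entry in a type, so $z\neq z'$. Privacy then gives $x'\notin S_z$ and $x\notin S_{z'}$. Exchange the entries of arm $t$ in $\omega^z$ and $\omega^{z'}$. Both changes are moves of the permitted kind. Arms $z$ and $z'$ stay parked in their respective types, since $t$ was parked in neither type. The two new scores are at most $m$ and have sum $2m$, so both new types are maximizers. One of them has a smaller rank sum than before, which is a contradiction.

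Thus at most $n$ levels are private for $I$, and Lemma 1 gives $|J|\le h(n)$. □

### 3.2 Finitely many treatment levels

*Proof of Theorem 2:* Give lists of signed measures the weak topology, generated by integrals of continuous functions. Let

$$\mathcal K=\{\Phi(\pi)\mid \pi\text{ is a distribution on }\Omega_{\mathcal X}\}.$$

This set is convex, and it is compact because $\Omega_{\mathcal X}$ is compact. Let $\mathcal C_0\subset\mathcal C$ be the convex hull of the finitely many points $\Phi(\pi_J)$. It is also compact.

If $\mathcal K$ and $\mathcal C_0$ were disjoint, a continuous linear functional would separate them strictly. Such a functional is given by continuous functions $w_1,\dots,w_n,g$. The corresponding score would satisfy

$$\int F\,d\pi_J>\max_{\Omega_{\mathcal X}}F\qquad\text{for every } J\text{ with }|J|\le h(n).$$

This is impossible for the set $J$ supplied by Lemma 3. Hence $\mathcal K$ meets $\mathcal C$. □

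### 3.3 Arbitrary treatment spaces

Call $x$ an *atom* if $P_z(X=x)>0$ for some $z$.

**Theorem 4** *Let $\mathcal X$ be standard Borel, and let $\mathcal D$ be a weakly closed convex set of laws on $\mathcal W$. If $\mathcal I_J(P)$ meets $\mathcal D$ for every set $J$ of at most $h(n)$ atoms, then $\mathcal I_{\mathcal X}(P)$ meets $\mathcal D$.*

*Proof:* For a countable set $E\supset R$ we use two operations. To *collapse outside $E$* is to replace the entry of arm $z$ by $(o_z,y_0)$ whenever $x_z\notin E$. Here $o_1,\dots,o_n$ are new levels and $y_0$ is a fixed response. To *refill* is to replace each such entry by an independent draw from $P_z(\,\cdot\mid X\notin E)$. Neither operation changes $W$ or affects (3) on $E$. Refilling any distribution that has the collapsed margins restores the margins $P$.

Let $A$ be the countable set consisting of $R$ and the atoms. Take finite sets $R\subset E_1\subset E_2\subset\cdots$ with union $A$.

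Fix $j$, and collapse outside $E_j$ the distributions provided by the hypothesis. They satisfy (3) at each $o_z$, because only arm $z$ uses that level. We may therefore apply Theorem 2 to the level set $E_j\cup\{o_1,\dots,o_n\}$. For $\mathcal C$ we take the lists that have the collapsed margins and whose last component is in $\mathcal D$. After refilling, we have a distribution $\pi_j$ on $\Omega_{E_j}$ with margins $P$, under which the law of $W$ is in $\mathcal D$.

Next collapse every $\pi_j$ outside $A$, and give the countable level set the discrete topology. The resulting distributions have the same margins for their entries, and $\mathcal Y$ is compact, so they are tight. Take a weak limit along a subsequence. The limit has the same margins, and its law of $W$ lies in $\mathcal D$. For each $j$, condition (3) on $E_j$ defines a closed set, so the limit satisfies (3) on $A$.

Finally, refill the limit. The new levels are independent draws from distributions without atoms, so almost surely no two coincide. Thus (3) holds at every level. □

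Outside $R$, these proofs use only three properties of the restriction at a level. It is a closed condition on the responses of the arms at that level. It survives the removal of an arm. It always holds for a single arm. Theorems 2 and 4 therefore remain valid for a response in a compact interval if, outside $R$, (1) is weakened to $Y_{x,1}\le\dots\le Y_{x,n}$, or to $|Y_{x,z}-Y_{x,z'}|\le\epsilon_x$.

## 4 Bounding Causal Effects

For a function $g$ on $\mathcal W$, the sharp upper bound on $E\,g(W)$ under exclusion on $R\cup J$ is

$$u_J(P)\equiv\sup\Big\{\int g\,d\mu\ \Big|\ \mu\in\mathcal I_J(P)\Big\},$$

with $\sup\emptyset=-\infty$. Lower bounds are obtained by changing the sign of $g$.

**Corollary 5** *For every $P$, and every continuous $g$,*

$$\mathcal I_{\mathcal X}(P)=\bigcap_{|J|\le h(n)}\mathcal I_J(P),\qquad\qquad u_{\mathcal X}(P)=\inf_{|J|\le h(n)}u_J(P).$$

*If $\mathcal X$ is finite, the second identity holds for every bounded measurable $g$, and the infimum is attained.*

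*Proof:* We have $\mathcal I_{\mathcal X}(P)\subset\mathcal I_J(P)$ for every $J$, which gives one direction of each identity. For the other direction of the first, apply Theorem 4 with $\mathcal D=\{\mu\}$. For the second, apply it with $\mathcal D=\{\mu\mid\int g\,d\mu\ge\theta\}$, for each $\theta<\inf_J u_J(P)$. When $\mathcal X$ is finite, use Theorem 2 instead, which does not require $\mathcal D$ to be closed. □

For a response in a compact interval, taking $R=\{a,b\}$ and $g=r_a-r_b$ gives the average causal effect (ACE) of $a$ against $b$. So with a binary instrument and finitely many treatments, each endpoint of the sharp ACE interval relies on exclusion at no more than one level other than $a$ and $b$.

### 4.1 A mean that needs order $n\log n$ exclusion restrictions

**Theorem 6** *Let $k\ge1$ and $n=4^k+6k$. There is a finite treatment space, containing a level $f$ and a set $\mathcal L$ of $k4^{k-1}$ other levels, and a distribution $P$ with binary response, for which the following hold with $R=\{f\}$.*

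(a) *$P$ is compatible with the IV model, and under that model $p(Y_f=1)=0$.*

(b) *If $J$ omits some level of $\mathcal L$, then exclusion on $R\cup J$ allows $p(Y_f=1)$ to take every value in $[0,4^{-k}]$.*

(c) *For any $J$, and any integer $s$ with $1\le s<k$, exclusion on $R\cup J$ allows $p(Y_f=1)$ to take every nonnegative value up to*

$$1-4^{-s}-\frac{|J|}{(k-s)4^{k-1}} .$$

Taking $s=\lfloor k/2\rfloor$ shows that if $|J|=o(n\log n)$, the bounds on this point-identified mean tend to $[0,1]$. So fewer levels do not suffice even for approximately sharp bounds.

*Proof:* Let $D=\{0,1,2,3\}$, with addition modulo $4$, and let $\kappa(c)\in\{0,1\}$ be the parity of $c\in D$.

There is a *main arm* for each $t\in D^k$. There is also an *auxiliary arm* for each $i\in[k]$ and each of the six pairs $\{c,d\}\subset D$.

The levels are $f$, the $4k$ *markers* $m_{i,c}$ with $i\in[k]$ and $c\in D$, and the *lines*

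$$\ell_i(t)=\{t'\in D^k\mid t'_j=t_j\text{ for all }j\ne i\}.$$

We call $i$ the direction of the line. Let $\mathcal L$ be the set of the $k4^{k-1}$ lines.

For each $\tau\in D^k$ we define a type $\omega_\tau$ with $r_f=0$. If $t\ne\tau$, let $i$ be the first coordinate at which they differ. The entry of main arm $t$ is:

| Case | Level | Response |
|---|---|---|
| $t=\tau$ | $f$ | $0$ |
| $t_i=\tau_i+2$ | $m_{i,t_i}$ | $1$ |
| $t_i=\tau_i\pm1$ | $\ell_i(t)$ | $\kappa(t_i)$ |

The auxiliary arm $\langle i,\{c,d\}\rangle$ has entry $(m_{i,e},0)$, where $e$ is the least element of $\{c,d\}$ other than $\tau_i+2$.

In $\omega_\tau$, the response at $m_{i,c}$ is $1$ exactly when $c=\tau_i+2$. The response at any line of direction $i$ is $1-\kappa(\tau_i)$. Thus $\omega_\tau\in\Omega_{\mathcal X}$. Let $P$ be given by the margins of $\omega_\tau$ when $\tau$ is uniform on $D^k$.

*Part* (a). Consider any distribution on $\Omega_{\mathcal X}$ with margins $P$. Almost surely, the entry of main arm $t$ is $(f,0)$, or is $(m_{i,t_i},1)$ or $(\ell_i(t),\kappa(t_i))$ for some $i$. The entry of auxiliary arm $\langle i,\{c,d\}\rangle$ is $(m_{i,c},0)$ or $(m_{i,d},0)$.

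Let $A_i$ count the main arms at the markers $m_{i,\cdot}$, and let $B_i$ count those at lines of direction $i$. Their expectations are determined by $P$, so they can be computed from the types $\omega_\tau$:

$$E A_i=4^{k-i},\qquad E B_i=2\cdot4^{k-i}. \tag{5}$$

We claim that almost surely, for each $i=0,\dots,k$, the main arms not counted by $A_1,B_1,\dots,A_i,B_i$ are exactly those whose first $i$ coordinates equal some random prefix $\tau_1,\dots,\tau_i$. This is trivial for $i=0$. Suppose that it holds for $i-1$.

Main arms cannot occupy two different markers $m_{i,c}$ and $m_{i,d}$. They would have response $1$ at both, while the auxiliary arm for this pair has response $0$ at one of them. So the arms counted by $A_i$ share their $i$th coordinate, as well as their first $i-1$ coordinates. Hence $A_i\le4^{k-i}$, and by (5) equality holds almost surely. Thus $A_i$ counts all the remaining arms with one particular $i$th coordinate $c$. Define $\tau_i=c+2$.

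The arms that now remain lie on $4^{k-i}$ lines of direction $i$, three on each line. One of the three has $t_i=\tau_i$, and the other two have the opposite parity. Exclusion at the line allows at most two of them to occupy it, and allows two only if they are the latter pair. Hence $B_i\le2\cdot4^{k-i}$, and by (5) equality holds almost surely. The arms left over are those with $t_i=\tau_i$, which proves the claim.

For $i=k$ one main arm is left, and its entry must be $(f,0)$. So $Y_f=0$ almost surely.

*Parts* (b) *and* (c). Suppose that $\ell_i(t)\notin J$, and put

$$\sigma(t)=(t_1,\dots,t_{i-1},\ t_i+1,\ 0,\dots,0).$$

Arm $t$ has entry $(f,0)$ in $\omega_t$, and entry $(\ell_i(t),\kappa(t_i))$ in $\omega_{\sigma(t)}$. Exchange these two entries. The two types are equally likely, so $P$ is unchanged. Condition (3) can now fail only at $\ell_i(t)$, which is outside $J$.

Exchanges for different $t$ involve different arms, so they can be made together. Make one for each $t$ in a set $T$ such that $\sigma(T)\cap T=\emptyset$. Then no arm is at $f$ in any of the types indexed by $T$, and in these types $r_f$ may be chosen freely. This gives every value of $p(Y_f=1)$ in $[0,|T|4^{-k}]$.

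For (b), let $T$ consist of one point of the omitted line.

For (c), let $T$ be the set of $t$ whose last $s$ coordinates are not all zero, and for which $\ell_i(t)\notin J$ for some $i\le k-s$. Use such an $i$ to define $\sigma(t)$. The last $s$ coordinates of $\sigma(t)$ are zero, so $\sigma(t)\notin T$. Each line has four points, so at most $4|J|/(k-s)$ points have all of their first $k-s$ lines in $J$. Therefore

$$|T|\ge4^k-4^{k-s}-\frac{4|J|}{k-s},$$

as required. □

The theorem transfers to an ACE. Add one arm that always receives a new level $f'$, with mean response $1/2$. The IV model then identifies the ACE of $f$ against $f'$ as $-1/2$. Exclusion at these two levels and $o(n\log n)$ others leaves even its sign undetermined, for large $k$.

## 5 Testing the exclusion restriction

In §5.1 and §5.2 we take $R=\emptyset$.

### 5.1 How many levels must be tested together?

Let $h^*(n)$ be the least integer with the following property: for all treatment and response spaces, every $P$ that refutes the IV model refutes some set of at most $h^*(n)$ levels.

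**Theorem 7** *For every $n\ge2$ we have $h^*(n)\le h(n)\le n(1+\ln n)$. As $n\to\infty$,*

$$h^*(n)\ge\Big(\frac1{16\ln4}-o(1)\Big)\,n\ln n .$$

*The lower bound holds already for finite treatment spaces, a binary response, and strictly positive $P$.*

*Proof:* The upper bound is Theorem 4, with $\mathcal D$ the set of all laws.

For the lower bound, let $k$ be the largest integer with $4^k+6k+1\le n$. To the distribution of Theorem 6 add an arm that always receives $f$, and has response $1$ with probability $4^{-k}$. Bring the number of arms up to $n$ with arms that each always receive a new level of their own.

By Theorem 6(a) the IV model is refuted. By Theorem 6(b), any $J$ that omits a line is not refuted: take $p(Y_f=1)=4^{-k}$, and give the added arm the entry $(f,Y_f)$. So every refuted set has at least $k4^{k-1}$ levels. The choice of $k$ gives $4^{k-1}\ge(1-o(1))n/16$ and $k\sim\ln n/\ln4$.

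For positivity, mix in a small amount of the distribution that is uniform on all cells in every arm. That distribution is compatible with the IV model, by giving all arms the same entry, so the mixture refutes no new set. The IV model is closed, so the mixture still refutes it. □

One might have expected the answer $n-1$. For a binary response and finite $\mathcal X$, that many levels do suffice for refutations based only on which cells have probability zero. Each arm then acts as a logical clause in the variables $Y_x$, and a minimal unsatisfiable formula has fewer variables than clauses [Aharoni and Linial 1986]. The logarithm arises from using the values of the probabilities, as in (5).

If there are no atoms, Theorem 4 shows that every $P$ is compatible with the IV model. This is the known finite-instrument case of Pearl's conjecture; see [Bonet 2001; Gunsilius 2021].

**Corollary 8** *Fix $n$ and a finite $\mathcal Y$. There is a finite list of linear inequalities, in the cell probabilities of $h(n)$ placeholder levels, with the following property. For any treatment space, $P$ is compatible with the IV model if and only if the list holds for every substitution of distinct levels. (Levels of probability zero are added if there are too few.)*

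*Proof:* For finite $J$, collapsing and refilling show that compatibility with $J$ depends only on the numbers $P_z(x,y)$, $x\in J$. The compatible arrays are the mixtures of the indicator arrays of finitely many collapsed types. They form a polytope that depends only on $n$, $|J|$ and $\mathcal Y$. Take its defining inequalities for $|J|=h(n)$, and apply Theorem 7. □

### 5.2 How many exclusion restrictions must be given up?

A minimal refuted set may have order $n\log n$ members. Nevertheless all refuted sets meet one small set, which depends only on the distribution of $X$ given $Z$. This extends Corollary 11 of [Richardson and Robins 2010].

**Proposition 9** *Let $B=\{x\mid\sum_zP_z(X=x)>1\}$. Then $|B|\le n-1$, and $P$ is compatible with $\mathcal X\setminus B$. For every $n$, some $P$ with binary response refutes each of $n-1$ levels separately.*

*Proof:* The sums defining $B$ have total at most $n$, so $|B|\le n-1$. In arm $z$, relabel each $x\in B$ as a new level $\langle x,z\rangle$. It suffices to show that the relabelled distribution is compatible with the IV model. By Theorem 7 we need only consider finite $J$.

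The matrix $(P_z(X=x))_{z\in[n],\,x\in J}$ now has row and column sums at most one. By the substochastic form of the Birkhoff–von Neumann theorem, it is a mixture of zero–one matrices having at most one $1$ in each row and column. This couples the arms so that no two ever share a level of $J$. Completing each entry by a draw from the appropriate conditional distribution of $P_z$ proves compatibility.

For the last claim, take levels $1,\dots,n-1$. Let arm $z$ put mass $(n-z)/(n-1)$ on $(z,0)$, and the rest on $(z-1,1)$. At each level $x$,

$$P_x(x,0)+P_{x+1}(x,1)=\frac n{n-1}>1,$$

whereas (3) at $x$ makes these two events disjoint. □

### 5.3 How many observations are needed?

Inequality (4) says that each arm singles out at most $n-1$ levels outside $R$. The same idea gives inference without estimating the full table of probabilities, on which the confidence region of [Song, Guo, Chan, and Richardson 2024] is based.

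Let $|\mathcal Y|=M<\infty$, and let $\nu$ be a candidate law for $(Y_x)_{x\in R}$. Consider lists $\omega$ as in (2), but without the requirement $y_z=r_{x_z}$. Let $d_J(\omega)$ be the least number of responses $y_z$ that must be changed to bring $\omega$ into $\Omega_J$. Define

$$\delta_J(P,\nu)\equiv\frac1n\inf E\,d_J(\omega),\qquad \delta\equiv\delta_{\mathcal X},$$

where the infimum is over distributions with margins $P$ for the entries and $\nu$ for $r$. With arms weighted equally, $\delta$ is the least fraction of responses that must be altered to reconcile $P$ with $\nu$ and the IV model.

**Theorem 10** *Let $\mathcal X$ be standard Borel and $|\mathcal Y|=M$. Then $\delta(P,\nu)=0$ if and only if $P$ and $\nu$ are jointly compatible with the IV model. Let $\hat P$ be the empirical distribution from independent samples of size $N$ in each arm. With probability at least $1-\alpha$,*

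$$\sup_\nu\big|\delta(\hat P,\nu)-\delta(P,\nu)\big|\ \le\ \varepsilon\equiv\sqrt{\frac{(n-1+|R|)M}{N}}+\sqrt{\frac{\ln(1/\alpha)}{2nN}} .$$

With $R=\emptyset$, rejecting when $\delta(\hat P)>\varepsilon$ is therefore a test of level $\alpha$. It has power at least $1-\alpha$ against every $P$ with $\delta(P)>2\varepsilon$, and it is consistent against every $P$ outside the model. For general $R$, with probability at least $1-\alpha$ the set $\{\nu\mid\delta(\hat P,\nu)\le\varepsilon\}$ contains every compatible $\nu$, and contains no $\nu$ with $\delta(P,\nu)>2\varepsilon$. Each $\delta(\hat P,\nu)$ is the value of a finite linear program.

*Proof:* For finite $J$, replace every entry whose level is outside $R\cup J$ by the symbol $*$. This does not affect $d_J$, and it makes $n\delta_J$ the value of a finite linear program.

Refill an optimal solution as in §3.3. Levels that are not atoms are almost surely distinct. Hence $d_{\mathcal X}$ exceeds $d_J$ by at most the number of arms at atoms outside $R\cup J$. The expectation of this number tends to zero as $J$ increases to the set of atoms. Since also $d_J\le d_{\mathcal X}$,

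$$\delta=\sup_{J\text{ finite}}\delta_J. \tag{6}$$

If $\delta(P,\nu)=0$, then each finite program attains the value zero. Theorem 4, with $\mathcal D$ the laws having margin $\nu$, then gives compatibility. The converse is immediate.

For finite $J$, linear programming duality gives

$$n\delta_J(P,\nu)=\max\Big\{\sum_z\int w_z\,dP_z+\int g\,d\nu\ \Big|\ \sum_zw_z(e_z)+g(r)\le d_J(e,r)\ \text{ for all }e,r\Big\},$$

where $e=(e_1,\dots,e_n)$ ranges over lists of entries. Take an optimal solution. For $z=1,\dots,n$ in turn, replace $w_z$ by

$$w_z(e_z)=\min_{e_{-z},\,r}\Big[d_J(e,r)-g(r)-\sum_{t\ne z}w_t(e_t)\Big].$$

This preserves feasibility and does not lower $w_z$, so it preserves optimality.

Changing $e_z$ from $*$ to $(x,y)$ raises $d_J$ by $0$ or $1$. It raises it by $0$ if $x\notin R$ and no other arm uses $x$. The first fact gives $0\le w_z-w_z(*)\le1$. Apply the second at a minimizer for $e_z=*$. It shows that $w_z-w_z(*)$ vanishes outside $R$ and at most $n-1$ further levels, so outside a set of at most $(n-1+|R|)M$ cells.

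The dual constraints do not involve $P$, so this solution is also feasible for any other $P'$. Write $\|\xi\|^2=\sum_e\xi(\{e\})^2$ for a signed measure $\xi$ on $\mathcal X\times\mathcal Y$. The Cauchy–Schwarz inequality, symmetry between $P$ and $P'$, and (6) give

$$|\delta(P,\nu)-\delta(P',\nu)|\le\sqrt{(n-1+|R|)M}\ \cdot\frac1n\sum_z\|P_z-P'_z\|. \tag{7}$$

Let $q$ be the total mass of the atoms of $P_z$. These atoms contribute at most $q/N$ to $E\|\hat P_z-P_z\|^2$. The other observations are almost surely distinct, and contribute $(1-q)/N$. Hence $E\|\hat P_z-P_z\|\le N^{-1/2}$. By (7), the supremum $\Delta$ in the theorem has expectation at most the first term of $\varepsilon$.

Each $w_z$ above has range at most one. So changing one of the $nN$ observations changes every $\delta(\hat P,\nu)$, and hence $\Delta$, by at most $1/(nN)$. The bounded differences inequality [McDiarmid 1989] gives $p(\Delta>E\Delta+t)\le\exp(-2nNt^2)$. Taking $t$ to be the second term of $\varepsilon$ completes the proof. □

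## 6 Conclusion

The separate testability of the two exclusion restrictions in the binary model is the first case of a general principle. With $n$ arms, a refutation rests on at most about $n\ln n$ treatment levels. The same is true, in the sense of Corollary 5, of sharp bounds on effects. There are distributions for which this order is needed.

We have not determined the best constant multiplying $n\ln n$. The relevant levels depend on the observed distribution, and we do not claim an efficient method for finding them when $n$ is large.
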